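# A short proof of the facial reduction theorem for rotamer selection

Claude

*Autonomous unpublished manuscript*

**Key Words:** Side Chain Positioning, Semidefinite Programming, Facial Reduction, Gram Matrices.

**AMS Subject Classification:** 90C22, 90C27.

### Abstract

Burkowski, Cheung and Wolkowicz [3] proved that their semidefinite programming (SDP) relaxation of side chain positioning is equivalent to a smaller SDP with only normalization, arrow and zero constraints, together with any chosen nonnegativity cuts. We give a short, self-contained proof. The smaller matrix is a principal submatrix of the larger one, so it suffices to delete one Gram vector per residue and to check that it can be restored. We also reprove their description of the minimal face and, when all cuts join different residues, strict feasibility of the smaller SDP and its dual.

## 1 Introduction

One step in predicting the structure of a protein is to place the side chains on a known backbone. The discrete form of this task, *side chain positioning* (SCP), is NP-hard [1]. Chazelle, Kingsford and Singh [5] approached it through an SDP relaxation.

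Burkowski, Cheung and Wolkowicz [3] showed that this relaxation, and their own variant of it, violate the Slater constraint qualification (SCQ). They repaired the defect by *facial reduction* [2]. Their main result, [3, Theorem 4.6] and its extension [3, (4.1)] to nonnegativity cuts, gives the reduced program explicitly.

We prove that result, with no added hypothesis, by expanding one sum of squares and evaluating one inner product. The only background needed is that a positive semidefinite matrix can be written as $GG^T$. The results are those of [3], and our contribution is the shorter argument. The closest ideas are in Burkowski, Im and Wolkowicz [4] and in Navascués, Pironio and Acín [9]. We compare with these in Section 4.1.

### 1.1 Problem definition

Each of $p\ge1$ residues has a finite, nonempty set of possible side chain conformations, called *rotamers*. Energies are assigned to single rotamers and to pairs. SCP asks for one rotamer per residue with the least total energy.

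### 1.2 Outline

Section 2 states the integer model. Section 3 states its relaxation and proves the sum of squares identity. The main theorem is proved in Section 4.1, and strict feasibility and the minimal face are treated in Section 4.2. Section 5 concludes.

### 1.3 Preliminaries

We write $\mathcal S^t$ for the symmetric $t\times t$ matrices with the trace inner product, and $\mathcal S^t_+$ for the positive semidefinite cone. The Frobenius norm is $\|\cdot\|_F$, the unit vectors are $e_i$, and $\bar e$ is a vector of ones. Empty sums are zero. If $Y=GG^T$ and $G$ has rows $g_i^T$, then $Y_{ij}=\langle g_i,g_j\rangle$, and we call the $g_i$ *Gram vectors* of $Y$.

## 2 Model Formulation

Partition $\mathcal V=\{1,\dots,n_0\}$ into consecutive rotamer sets $\mathcal V_1,\dots,\mathcal V_p$ of sizes $m_k\ge1$, and put $n=n_0+1$. For an energy matrix $E\in\mathcal S^{n_0}$, the problem is

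$$
\text{(IQP)}\qquad \min\Big\{x^TEx:\ \sum_{u\in\mathcal V_k}x_u=1\ \ (k=1,\dots,p),\quad x\in\{0,1\}^{n_0}\Big\}.
$$

We call its feasible points *selections*.

Let $\ell_k$ be the last element of $\mathcal V_k$, and set $\mathcal U_k=\mathcal V_k\setminus\{\ell_k\}$ and $\mathcal U=\bigcup_k\mathcal U_k$. We index matrices of order $n$ by $\{0\}\cup\mathcal V$, and matrices of order $n-p$ by $\{0\}\cup\mathcal U$. A rotamer thus has the same label in both.

Define $W\in\mathbb R^{n\times(n-p)}$ by

$$
(Wz)_i=z_i\quad(i\in\{0\}\cup\mathcal U),\qquad\quad (Wz)_{\ell_k}=z_0-\sum_{u\in\mathcal U_k}z_u\quad(k=1,\dots,p). \tag{2.1}
$$

This is the matrix of [3, (4.8)]. Its rows indexed by $\{0\}\cup\mathcal U$ form an identity matrix. Hence $W$ has full column rank, and

$$
\text{every }X\in\mathcal S^{n-p}\text{ is the principal submatrix of }WXW^T\text{ on }\{0\}\cup\mathcal U. \tag{2.2}
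$$

## 3 The SDP Relaxation

We use three linear maps from [3], written here entrywise. For $Y\in\mathcal S^n$:

- $\operatorname{arrow}(Y)$ is the vector with entries $Y_{uu}-Y_{0u}$, $u\in\mathcal V$.
- ${}^{\rm d}\mathrm{bdiag}(Y)$ collects the entries $Y_{uv}$ for which $u\ne v$ lie in the same $\mathcal V_k$.
- ${}^{\rm e}\mathrm{bdiag}(Y)=2\sum_{u\in\mathcal V}Y_{0u}-\sum_{k=1}^p\sum_{u,v\in\mathcal V_k}Y_{uv}$.

The first two maps are defined on $\mathcal S^{n-p}$ in the same way, with $\mathcal U,\mathcal U_k$ in place of $\mathcal V,\mathcal V_k$.

Fix any set of *cuts* $\mathcal I\subseteq\{(u,v):1\le u<v\le n_0\}$, and let $C=\begin{bmatrix}0&0\\0&E\end{bmatrix}$. The relaxation [3, (3.6)] is

$$
\text{(DSDP-1)}\qquad
\begin{array}{ll}
\min & \langle C,Y\rangle\\
\text{s.t.} & Y_{00}=1,\quad \operatorname{arrow}(Y)=0,\quad {}^{\rm d}\mathrm{bdiag}(Y)=0,\\
& {}^{\rm e}\mathrm{bdiag}(Y)=p,\\
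& Y_{uv}\ge0\quad\forall (u,v)\in\mathcal I,\\
& Y\in\mathcal S^n_+.
\end{array}
$$

The following identity connects the constraint ${}^{\rm e}\mathrm{bdiag}(Y)=p$ with $W$.

**Lemma 3.1.** *Let $Y=GG^T\in\mathcal S^n_+$, and let $H$ be $G$ with rows $\ell_1,\dots,\ell_p$ deleted. Then*

$$
pY_{00}-{}^{\rm e}\mathrm{bdiag}(Y)=\|G-WH\|_F^2. \tag{3.1}
$$

*Proof.* By (2.1), row $\ell_k$ of $G-WH$ is $\big(\sum_{u\in\mathcal V_k}g_u-g_0\big)^T$, and the rows indexed by $\{0\}\cup\mathcal U$ vanish. The squared norm of row $\ell_k$ is

$$
Y_{00}-2\sum_{u\in\mathcal V_k}Y_{0u}+\sum_{u,v\in\mathcal V_k}Y_{uv}.
$$

Summing over $k$ gives (3.1). □

## 4 Facial Reduction of the Relaxation

With $\hat E=W^TCW$, the reduced program [3, (4.1)] is

$$
\begin{array}{ll}
\min & \langle \hat E,X\rangle\\
\text{s.t.} & X_{00}=1,\quad \operatorname{arrow}(X)=0,\quad {}^{\rm d}\mathrm{bdiag}(X)=0,\\
& (WXW^T)_{uv}\ge0\quad\forall (u,v)\in\mathcal I,\\
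& X\in\mathcal S^{n-p}_+.
\end{array} \tag{4.1}
$$

We first prove that it is equivalent to DSDP-1, and then that no smaller face can be used.

### 4.1 Equivalence of the two programs

The case $\mathcal I=\emptyset$ of the next statement gives [3, Theorem 4.6].

**Theorem 4.1.** *For every set of cuts $\mathcal I$, the map $X\mapsto WXW^T$ is a bijection from the feasible set of (4.1) onto that of DSDP-1. It preserves objective value and rank. Its inverse deletes rows and columns $\ell_1,\dots,\ell_p$.*

*Proof. Deleting.* Let $Y=GG^T$ be feasible for DSDP-1. Let $H$ be $G$ without rows $\ell_1,\dots,\ell_p$, so that $X=HH^T$ is the corresponding principal submatrix of $Y$. The left side of (3.1) is zero, so $G=WH$ and $Y=WXW^T$. Every linear constraint on $X$ in (4.1) is now one of the constraints on $Y$. Thus $X$ is feasible.

*Restoring.* Let $X=HH^T$ be feasible for (4.1). Put $G=WH$ and $Y=GG^T=WXW^T$. The cuts hold by assumption, $Y_{00}=1$ by (2.2), and ${}^{\rm e}\mathrm{bdiag}(Y)=p$ by (3.1). By (2.2), the only constraints left to check are the zero and arrow constraints that involve some $\ell=\ell_k$. We have $g_\ell=g_0-\sum_{v\in\mathcal U_k}g_v$, so for $u\in\mathcal U_k$,

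$$
Y_{u\ell}=\langle g_u,g_\ell\rangle=X_{0u}-\sum_{v\in\mathcal U_k}X_{uv}=X_{0u}-X_{uu}=0. \tag{4.2}
$$

Summing over $u\in\mathcal U_k$ gives $\langle g_0-g_\ell,g_\ell\rangle=0$, that is, $Y_{0\ell}=Y_{\ell\ell}$. Thus $Y$ is feasible.

The map is injective by (2.2). It preserves rank because $W$ has full column rank, and $\langle C,WXW^T\rangle=\langle\hat E,X\rangle$. □

The proof includes residues with a single rotamer. There $\mathcal U_k=\emptyset$ and $g_{\ell_k}=g_0$.

**Remark 4.2 (Earlier proofs).** The argument in [3] has four steps:

1. An exposing matrix is shown to be positive semidefinite, using a Schur complement and the Cauchy–Schwarz inequality [3, (3.9)].
2. Its nullspace is identified with the range of $W$ by a dimension count [3, Lemma 4.4].
3. The product $W^TMW$ is computed for every arrow or zero constraint matrix $M$, in four cases [3, Lemma 4.5].
4. The resulting equations are reduced to those of (4.1) [3, Theorem 4.6].

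The simplest later treatment that we know is [4, Section 2]. It shortens steps 1 and 2 by writing the exposing matrix as a product, and Lemma 3.1 is a form of that factorization. Moreover, [4, Theorem 2.1] shows that on the exposed face the zero constraints imply the arrow constraints. Our summation of (4.2) is an instance of that implication. However, [4] keeps the zero constraints on the large matrix $Y$ and does not derive (4.1), so it does not replace steps 3 and 4.

Those two steps make up most of the original proof, and they are what we remove. Since $X$ is a submatrix of $Y$, it inherits its constraints without calculation, and the converse comes down to (4.2). We compute no nullspace and transform no constraint matrix.

This comparison refers to the versions of [3, 4] dated in the references. We have not examined the proofs in the journal version of [3] or in the related thesis [6].

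**Remark 4.3 (Related ideas).** Gram vectors are a standard way to read SDP relaxations, and are used for SCP in [5]. Deleting and restoring is the vector analogue of a device in [9, Section 2.2 and Lemma 7]. There, one projector of each quantum measurement is dropped and later recovered as the identity minus the others. That the projectors sum to the identity is an assumption in [9], whereas here the corresponding relation follows from (3.1). A related equivalence between two relaxations of the maximum $k$-colorable subgraph problem appears in [8].

### 4.2 Strict feasibility and the minimal face

Let $\operatorname{Arrow}$ and ${}^{\rm d}\mathrm{BDiag}$ be the adjoints of $\operatorname{arrow}$ and ${}^{\rm d}\mathrm{bdiag}$ on $\mathcal S^{n-p}$. The dual of (4.1) is

$$
\begin{array}{ll}
\max\limits_{t,w,\Lambda,\xi} & t\\
\text{s.t.} & t\,e_0e_0^T+\operatorname{Arrow}(w)+{}^{\rm d}\mathrm{BDiag}(\Lambda)+\displaystyle\sum_{(u,v)\in\mathcal I}\xi_{uv}W^T(e_ue_v^T+e_ve_u^T)W\preceq\hat E,\\
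& \xi\ge0.
\end{array} \tag{4.3}
$$

A program satisfies SCQ if some feasible point makes its matrix inequality and all its scalar inequalities strict.

In [3, Propositions 4.7 and 4.9], a Slater point is built for $\mathcal I=\emptyset$ and then perturbed to handle the cuts. One point serves both purposes: the barycenter of the lifted selections. This is a known technique, used for quadratic assignment in [11]; see also [10]. The dual argument is standard too; compare the matrix in [7, Proposition 3.3].

**Proposition 4.4.** *For every $\mathcal I$, program (4.1) has a feasible point $\hat X\succ0$, and (4.3) satisfies SCQ. If every pair in $\mathcal I$ joins different residues, then $\hat X$ satisfies all cuts strictly, so (4.1) satisfies SCQ.*

*Proof.* For a selection $x$, the matrix $\binom1x\binom1x^T$ is feasible for DSDP-1. So is the average $\hat Y$ of these matrices over all selections. By Theorem 4.1, $\hat Y=W\hat XW^T$, where the principal submatrix $\hat X$ is feasible for (4.1).

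The number $z^T\hat Xz$ is the average of $\big(z_0+\sum_{u\in\mathcal U}z_ux_u\big)^2$. If it is zero, then every term is zero. The selection $\{\ell_1,\dots,\ell_p\}$ gives $z_0=0$. Replacing $\ell_k$ by $u\in\mathcal U_k$ then gives $z_u=0$. Hence $\hat X\succ0$. For $u\in\mathcal V_j$ and $v\in\mathcal V_k$ with $j\ne k$, we have $\hat Y_{uv}=1/(m_jm_k)>0$, which proves the claim about cuts.

For the dual, put $\tau=1+|\mathcal U|/4$ and $T=\tau e_0e_0^T+\operatorname{Arrow}(\bar e)$. Then

$$
z^TTz=\tau z_0^2+\sum_{u\in\mathcal U}(z_u^2-z_0z_u)=z_0^2+\sum_{u\in\mathcal U}\big(z_u-\tfrac12z_0\big)^2,
$$

so $T\succ0$. Take $(t,w,\Lambda,\xi)=(-s\tau,-s\bar e,0,\bar e)$. The slack matrix in (4.3) is a fixed matrix plus $sT$, and is positive definite for large $s$. □

The condition on $\mathcal I$ is the one imposed in [3, Section 4.2]. A cut within one residue reads $0\ge0$ on the feasible set, so it can never be strict and may be dropped.

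A *face* of $\mathcal S^n_+$ is a convex subcone $\mathcal F$ such that $P,Q\succeq0$ and $P+Q\in\mathcal F$ imply $P,Q\in\mathcal F$.

**Corollary 4.5.** *For every $\mathcal I$, the smallest face of $\mathcal S^n_+$ containing the feasible set of DSDP-1 is $W\mathcal S^{n-p}_+W^T$. In particular, DSDP-1 violates SCQ.*

*Proof.* By Lemma 3.1, the linear function $pY_{00}-{}^{\rm e}\mathrm{bdiag}(Y)$ is nonnegative on $\mathcal S^n_+$, and its zero set there is $W\mathcal S^{n-p}_+W^T$. This set is therefore a face containing the feasible set. Its members have rank at most $n-p<n$, so SCQ fails.

Let $\mathcal F$ be any face containing the feasible set, and let $X\succeq0$. Choose $\varepsilon>0$ with $\hat X-\varepsilon X\succeq0$. Then

$$
\varepsilon WXW^T+W(\hat X-\varepsilon X)W^T=\hat Y\in\mathcal F,
$$

so $WXW^T\in\mathcal F$. □

## 5 Conclusion

The facial reduction in [3] amounts to deleting one Gram vector per residue. Identity (3.1) shows that the remaining vectors determine the deleted one, and (4.2) shows that the restored vector satisfies its constraints. This proves the equivalence for all rotamer set sizes, energies and sets of cuts. Averaging over the selections then shows that the face obtained is minimal.
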